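# The Limits of Variance Driven Exploration: Two Sharp Budget Thresholds for Decision Variance in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the variance guarantee of Variance Driven Exploration (VarDE) can be improved when both the sampling rule and the decision function are chosen freely. Consider $K$ Gaussian arms with known common variance $\sigma^2$, a budget of $T$ adaptive pulls, and a decision variable whose bias for the largest mean stays in an interval of length $b$. Put $T_c=2K\sigma^2\log K/b^2$, and let $K\to\infty$, $T/K\to\infty$ and $T/T_c\to r>0$. For $r\le1$, the least worst-case variance is $K^{1-r+o(1)}\sigma^2/T$. For $r>1$ it has order $\sigma^2/T$, and we find its constant within a factor of two. The first-order constant $\sigma^2$ that VarDE targets is attainable if and only if $r\ge4$. One algorithm, which reports an average of upper confidence indices, gives all the upper bounds. These bounds and the first threshold extend to known unequal variances.

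## 1 Introduction

Luong et al. (2026) treat pure exploration as the problem of minimizing the variance of a scalar *decision variable* $Y$. In a bandit, $Y$ is a smooth surrogate for the largest empirical mean. They prove that $\operatorname{Var}[Y]=O(1/T)$ on a fixed instance. They also identify the optimal first-order constant $C_\star=(\sum_i|w_i|\sigma_i)^2$, where the *influence weights* $w_i$ are the partial derivatives of the surrogate. For LogSumExp and equal variances, $C_\star=\sigma^2$ whatever the number of arms.

Smoothing introduces bias, and Luong et al. leave the balance between bias and variance to future work. The surrogate, its temperature and the allocation rule could all be changed. We therefore ask: *at a given bias and budget, how small can the variance of any decision variable be?*

Table 1 gives the answer in terms of $b_0=\sigma\sqrt{2K\log K/T}$. To first order, $b_0$ is the worst-case bias of the largest sample mean under uniform sampling. With any fixed factor more bias, the variance can be reduced by a factor of order $K$. To make it as small as that of an average of $T$ samples, twice the bias is necessary and sufficient.

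**Table 1.** Least worst-case variance, in units of $\sigma^2/T$, for Gaussian arms with known equal variances as $K\to\infty$ and $T/K\to\infty$.

| Sampling | Length of the bias interval | Variance |
|---|---|---|
| Fixed counts | any | at least $K$ |
| Adaptive | $\alpha b_0$, $0<\alpha\le1$ | $K^{1-\alpha^2+o(1)}$ |
| Adaptive | $\alpha b_0$, $1<\alpha<2$ | bounded, and bounded away from $1$ |
| Adaptive | $\alpha b_0$, $\alpha\ge2$ | $1+o(1)$ |

**Contributions.** All results concern Gaussian arms with known variances and the worst case over the means.

- **A finite-budget lower bound.** Theorem 3.4 covers every sampling rule and decision variable, and has the optimal exponent.
- **The budget needed for the first-order constant.** For equal variances, Theorem 3.5 rules out the constant $\sigma^2$ at every fixed multiple of $T_c$ below $4$. It also shows that the best constant diverges as the multiple decreases to $1$.
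- **A matching algorithm.** Section 4 introduces *Index Averaging*, which attains both thresholds (Theorems 4.3 and 4.4).

## 2 Related Work

**Estimating a prescribed smooth function.** The closest predecessor of VarDE is Baharav et al. (2022). They sample according to an estimated gradient. Up to logarithms, they estimate an $L$-smooth function $f$ to accuracy $\epsilon$ with $O(\|\nabla f\|_1^2/\epsilon^2+K^2L/\epsilon)$ pulls. For a smooth maximum, the first term dominates only at budgets of order $K^4L^2$. We optimize over the function as well, and locate the budget at which the dependence on $K$ disappears.

**Estimating the largest mean.** Van Hasselt (2013) and Nguyen et al. (2025) analyze particular estimators for given samples. Blumenthal (1976) and Zhang et al. (2024) study sequential estimators. The latter work includes the average reward collected by an upper confidence rule, which is close in spirit to our estimator. Our question differs from these in optimizing the worst-case variance under a bias constraint as $K$ grows.

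**Bias–variance lower bounds.** Bounding a change of expectation by a variance and a divergence is a classical method; see Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023). Lemmas 3.2 and 3.3 are standard inequalities of this kind. The new step is to make them compete for one adaptive budget along a family of instances. Chen and Lu (2026) prove a different bandit trade-off, between regret and the variability of the pull counts.

**Index policies.** Our sampling rule is a variant of UCB-E (Audibert et al., 2010). Replacing an index by its running minimum is the "prevailing charge" device of Weber (1992). Monotonicity of pull counts in the rewards was used by Shin et al. (2019) to determine the sign of a bias. We use it to bound a variance without a union bound over arms.

## 3 Limits on Decision Variance

### 3.1 Preliminaries and evaluation

**Assumption 3.1 (Gaussian arms).** There are $K\ge2$ arms. Arm $i$ gives independent $\mathcal N(\mu_i,\sigma_i^2)$ rewards. The $\sigma_i>0$ are known and $\mu\in\mathbb R^K$ is unknown.

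This assumption holds throughout. Write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and
$$
\mu^*=\max_i\mu_i,\qquad \sigma=\max_i\sigma_i,\qquad S=\sum_i\sigma_i^2,\qquad d=S/\sigma^2 .
$$
The effective number of arms $d$ equals $K$ when the variances are equal.

A *procedure* makes $T$ adaptive, possibly randomized, pulls and outputs a real number $Y$. Let $N_i$ be the number of pulls of arm $i$, and define
$$
f(\mu)=\mathbb E_\mu Y,\qquad p_i(\mu)=\mathbb E_\mu N_i/T,\qquad V=\sup_\mu\operatorname{Var}_\mu[Y].
$$
The procedure is *$b$-faithful* if all values of $f(\mu)-\mu^*$ lie in one interval of length $b>0$. Thus $b$ accounts for both smoothing bias and estimation bias. Adding a constant to $Y$ does not change $V$, so in lower bounds we assume
$$
\mu^*\le f(\mu)\le\mu^*+b\qquad\text{for all }\mu. \tag{1}
$$
Let $V^\star(T,b)$ be the infimum of $V$ over $b$-faithful procedures. Finally, set
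$$
\kappa=\frac{Tb^2}{2S},\qquad T_c=\frac{2S\log d}{b^2}.
$$

**Roadmap.** An arm needs samples if it influences $f$ locally. It also needs samples if a large change in its mean would move $f$. We quantify both requirements and then combine them. Proofs are in Appendix A.

### 3.2 Influence Weights and Distant Alternatives

**Lemma 3.2 (Local influence).** If $V<\infty$, then $f$ is continuously differentiable. Its gradient $w=\nabla f$ satisfies
$$
\big(v^\top w(\mu)\big)^2\le VT\sum_i\frac{v_i^2\,p_i(\mu)}{\sigma_i^2}\qquad\text{for all }\mu,v\in\mathbb R^K .
$$

**Lemma 3.3 (Distant influence).** If $f(\mu+ye_i)-f(\mu)\ge\Delta>0$, then
$$
V\ge\frac{\Delta^2}{16}\exp\Big(-\frac{T\,p_i(\mu)\,y^2}{2\sigma_i^2}\Big).
$$

### 3.3 Variance Lower Bounds

**Theorem 3.4 (Finite-budget lower bound).** For all $T$ and $b$,
$$
V^\star(T,b)\ge\max\Big\{\frac{\sigma^2}{T},\ \frac{b^2e^{-\kappa}}{160(1+\kappa)^2}\Big\}.
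$$
A $b$-faithful procedure with deterministic pull counts has $V\ge S/T$.

This bound uses the two lemmas separately. Using them together gives more.

**Theorem 3.5 (Cost of the first-order constant).** Let the variances be equal, $K\to\infty$ and $T/T_c\to r$.

(a) If $1<r<2$, then $\displaystyle\liminf \frac{TV^\star}{\sigma^2}\ge\frac{r^2}{4(r-1)}$.

(b) If $1<r<4$, then $\displaystyle\liminf \frac{TV^\star}{\sigma^2}>1$.

**Remark 3.6 (Origin of the constant 4).** Informally, variance $(1+o(1))\sigma^2/T$ forces $w\approx p$. Raise one arm to height $y$ above $K-1$ tied arms. If $f$ responds to this arm, it must also respond to a second arm slightly above $y$. Lemma 3.3 then reserves a fraction $b_0^2/y^2$ of the budget for the tied arms. The slope of $f$ therefore falls short of $1$ by at least $\min\{1,b_0^2/y^2\}$. This shortfall integrates to $2b_0$, and $b\ge2b_0$ is equivalent to $T\ge4T_c$.

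## 4 Attaining the Thresholds

### 4.1 Problem Setting

It is convenient to allow blocks of real length. A block of length $t$ from arm $i$ returns an independent $\mathcal N(\mu_i,\sigma_i^2/t)$ variable.

To simulate such blocks, interpolate each arm's partial sums by independent Brownian bridges scaled by $\sigma_i$. This produces a Brownian motion with drift $\mu_i$, and reading it up to time $t$ takes $\lceil t\rceil$ pulls. Hence $T$ pulls provide blocks of total length $T'=T-K$. We assume $T>K$.

### 4.2 The Index Averaging Algorithm

The parameters are a warm-start fraction $x\in(0,1)$, a resolution $\varepsilon\in(0,1/4)$ and a confidence level $a\ge1$. Put $\rho=1+\varepsilon$ and $\gamma=(1-\varepsilon)/2$, and define
$$
n_j=\frac{xT'}{S}\rho^j,\qquad \ell_0=n_0,\qquad \ell_j=n_j-n_{j-1}\ \ (j\ge1),\qquad u_j=\sqrt{2a/n_0}\;\rho^{-\gamma j}.
$$
Block $j$ of arm $i$ has length $\sigma_i^2\ell_j$ and returns $B_{ij}\sim\mathcal N(\mu_i,1/\ell_j)$. The cumulative mean is
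$$
A_{ij}=\frac1{n_j}\sum_{k\le j}\ell_kB_{ik}\sim\mathcal N(\mu_i,1/n_j).
$$
After block $j$, the index of arm $i$ is
$$
I_{ij}=\min_{k\le j}U_{ik},\qquad\text{where}\quad U_{ik}=u_k+\max\{B_{ik},\,A_{ik}-\varepsilon u_k\}.
$$

**Algorithm 1 (Index Averaging).**

1. Draw block $0$ of every arm. This leaves a budget $D=(1-x)T'$.
2. Repeatedly draw the next block of an arm with the largest current index. Truncate the last block when the budget ends.
3. Let $t_{ij}$ be the length drawn from block $j+1$ of arm $i$. Return $Y=D^{-1}\sum_{i,j}t_{ij}I_{ij}$.

Usually $I_{ij}=B_{ij}+u_j$, so $Y$ responds to noise like an average of about $D$ samples. The cumulative mean prevents one unlucky block from hiding a good arm. The running minimum makes $Y$ a Lipschitz function of the data, although the allocation itself is discontinuous.

### 4.3 Theoretical Guarantees

In the next two lemmas, $C,\lambda>0$ depend only on $x$ and $\varepsilon$. Proofs are in Appendix B.

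**Lemma 4.1 (Bias).** Index Averaging is $b$-faithful for
$$
b=\sqrt{2aS/T'}\,\big(\omega+Ce^{-\lambda a}\big),\qquad \omega=\frac{\rho^2(x^\gamma-x)}{(1-\gamma)(1-x)\sqrt x}.
$$
As $\varepsilon\to0$, $\omega\to2/(1+\sqrt x)$.

**Lemma 4.2 (Variance).** For every $\mu$,
$$
\operatorname{Var}_\mu[Y]\le\big(\rho^2+Ce^{-\lambda a}\big)\frac{\sigma^2}{D}+C\,\frac{S}{T'}\,e^{-(1-2\varepsilon)^2a}.
$$

**Theorem 4.3 (Finite-budget upper bound).** For all $x,\theta\in(0,1)$ there is $\kappa_0$, depending only on $x$ and $\theta$, with the following property. If $\kappa'=T'b^2/(2S)\ge\kappa_0$, then Index Averaging can be tuned to be $b$-faithful with
$$
V\le\frac{(1+\theta)\sigma^2}{(1-x)T'}+b^2\exp\Big(-(1-\theta)\frac{(1+\sqrt x)^2}{4}\,\kappa'\Big).
$$

Combining this with Section 3 gives the main result.

**Theorem 4.4 (Two thresholds).** Consider a sequence of problems with $d\to\infty$, $T/K\to\infty$ and $T/T_c\to r\in(0,\infty)$. Let $c^\star=TV^\star(T,b)/\sigma^2$.

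1. If $r\le1$, then $c^\star=d^{\,1-r+o(1)}$.
2. If $1<r<4$, then $c^\star\ge1$ and $\displaystyle\limsup c^\star\le\frac{r}{4(\sqrt r-1)}$. For equal variances, $\liminf c^\star>1$, and $\liminf c^\star$ is at least half of this upper bound.
3. If $r\ge4$, then $c^\star\to1$.

**Remark 4.5 (Consequence for VarDE).** Take equal variances and the regime of Theorem 4.4. Among $b$-faithful procedures, the bound $\operatorname{Var}[Y]\le(1+o(1))C_\star/T$ can hold uniformly in $\mu$ exactly when
$$
T\ge(8-o(1))\,K\sigma^2\log K/b^2 .
$$
No surrogate, temperature schedule or higher-order allocation rule lowers this budget. This is consistent with the fixed-instance guarantee of Luong et al. (2026), whose constants may depend on $K$ and the temperature.

## 5 Discussion and Future Work

First-order influence weights describe one of two demands on the budget. The other is the cost of excluding an unnoticed good arm. This cost makes the variance polynomially larger below $T_c$. For equal variances, it stops competing with the first-order allocation at $4T_c$.

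**Limitations.** We assume Gaussian rewards with known variances, whereas the theory of Luong et al. assumes bounded rewards with unknown variances. Our results concern worst-case decision variance, not the probability of selecting a wrong arm. We do not optimize $\kappa_0$ and make no claim about practical performance.

**Future work.** The exact constant for $1<r<4$ remains open. So does the second threshold for unequal variances, where we prove only that $4T_c$ suffices.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.2 (Local influence)

Let $Z_i$ be the sum of the centered rewards observed from arm $i$ under $\mu$. The likelihood ratio of the transcript under $\mu+h$ against $\mu$ is
$$
\exp\sum_i\frac{h_iZ_i-h_i^2N_i/2}{\sigma_i^2}.
$$
Since $N_i\le T$, each $Z_i$ has all exponential moments. Since $Y$ is square integrable, Cauchy–Schwarz and dominated convergence show that $f$ is continuously differentiable, with
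$$
v^\top w=\mathbb E_\mu\Big[Y\sum_iv_iZ_i/\sigma_i^2\Big].
$$
The inner sum is a sum of martingale differences. It has mean zero and variance $\sum_iv_i^2\,\mathbb E_\mu N_i/\sigma_i^2$. Center $Y$ and apply Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 3.3 (Distant influence)

Let $P$ and $Q$ be the laws of the transcript under $\mu$ and $\mu+ye_i$, and let $E=\{Y>f(\mu)+\Delta/2\}$. Chebyshev's inequality gives $P(E)+Q(E^c)\le8V/\Delta^2$.

The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give
$$
P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad \mathrm{KL}(P\|Q)=\frac{Tp_i(\mu)y^2}{2\sigma_i^2}.
$$
The claim follows. ∎

### A.3 Proof of Theorem 3.4 (Finite-budget lower bound)

Assume $V<\infty$. By (1), $f(Re_i)-f(0)\ge R-b$ for all $R>0$. Hence $\sup_y w_i(ye_i)\ge1$. Lemma 3.2 with $v=e_i$ gives $VT\ge\sigma_i^2$ for every $i$. For deterministic counts it gives $VN_i\ge\sigma_i^2$, and summing yields $VT\ge S$.

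For the exponential term, choose $i$ with $p_i(0)\le\sigma_i^2/S$. Take $\Delta=b/(1+\kappa)$ and $y=b+\Delta$. By (1), $f(ye_i)-f(0)\ge\Delta$. Moreover,
$$
\frac{Tp_i(0)y^2}{2\sigma_i^2}\le\kappa\Big(1+\frac1{1+\kappa}\Big)^2\le\kappa+\frac94 .
$$
Apply Lemma 3.3 and use $16e^{9/4}<160$. ∎

### A.4 Proof of Theorem 3.5 (Cost of the first-order constant)

Rescale the rewards so that $b_0=1$. Then $\sigma^2/T=1/(2K\log K)$ and $b\to\sqrt r$. Suppose that, along a subsequence, there are procedures satisfying (1) with $V\le c\sigma^2/T$ for a fixed $c$.

By Lemma 3.2, $p_i=0$ implies $w_i=0$. We omit such arms from sums. Taking $v_i=w_i/p_i$ in that lemma gives, at every $\mu$,
$$
\sum_i w_i^2/p_i\le c. \tag{2}
$$
Fix $\Delta>0$. If $f(\mu+ye_i)-f(\mu)\ge\Delta$, Lemma 3.3 gives
$$
K^{-Kp_i(\mu)y^2}\le \frac{8c}{\Delta^2K\log K}.
$$
Once $\log K\ge8c/\Delta^2$, we therefore have
$$
f(\mu+ye_i)-f(\mu)\ge\Delta\quad\Longrightarrow\quad p_i(\mu)\ge\frac1{Ky^2}. \tag{3}
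$$

#### Part (a)

Choose $j$ with $p_j(0)\le1/K$ and let $F(y)=f(ye_j)$. By (3), $F(y)<F(0)+\Delta$ for $0<y<1$. Hence $F(1)\le b+\Delta$.

Now let $y\ge1$. At the instance $ye_j$, raising any other arm to $F(y)+\Delta$ increases $f$ by at least $\Delta$, by (1). Define
$$
k=1-1/K,\qquad H(y)=\frac{F(y)+\Delta}{\sqrt k}>y .
$$
Applying (3) to the other $K-1$ arms gives $p_j(ye_j)\le1-H(y)^{-2}$. By (2), $F'\le\sqrt{cp_j}$, and therefore
$$
\frac{d}{dy}\sqrt{H(y)^2-1}\le\sqrt{c/k}.
$$
Integrate from $1$ to $y$. Letting $K\to\infty$ and then $\Delta\to0$ gives
$$
\sqrt{y^2-1}\le\sqrt{r-1}+\sqrt c\,(y-1).
$$
At $y=r/(2-r)$ this reads $\sqrt c\ge r/(2\sqrt{r-1})$, which proves (a).

#### Part (b)

We choose constants that depend only on $r$. Since $\int_0^\infty\min\{1,y^{-2}\}\,dy=2>\sqrt r$, there are $h>0$, an integer $M$ and $\zeta\in(0,1/3)$ such that the grid $y_m=mh$ satisfies
$$
(1-3\zeta)\sum_{m=1}^Mh\min\{1,y_m^{-2}\}-3\zeta M>\sqrt r. \tag{4}
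$$
Put $\Lambda=Mh$ and choose $\eta>0$ with $(M+1)\Lambda\sqrt{2\eta}\le\zeta^3$. We show that $c=1+\eta$ is impossible. Take $K$ so large that $b\le2$, $K\ge1/\zeta$, and (3) holds with $\Delta=\zeta$.

**Step 1 (Influence is close to allocation).** By (2) and $\sum_ip_i=1$,
$$
\sum_i\frac{(w_i-p_i)^2}{p_i}\le 2+\eta-2\sum_iw_i=:\varphi(\mu)^2,\qquad\varphi\ge0 .
$$
In particular,
$$
-\varphi\le w_j\le p_j+\varphi\qquad\text{for every }j. \tag{5}
$$
Let $R=4/\eta$. For every $\mu$, (1) gives
$$
\frac1R\int_0^R\varphi(\mu+z\mathbf 1)^2\,dz=2+\eta-\frac{2\,[f(\mu+R\mathbf 1)-f(\mu)]}{R}\le\eta+\frac{2b}R\le2\eta. \tag{6}
$$

**Step 2 (Choice of a shift and of good arms).** For $i\ne j$ and $z\in[0,R]$, define
$$
\alpha_j=\int_0^\Lambda\varphi(z\mathbf 1+ye_j)\,dy,\qquad
\beta_{ji}=\sum_{m=1}^M\int_0^\Lambda\varphi(z\mathbf 1+ye_j+y_me_i)\,dy .
$$
By (6) and Cauchy–Schwarz, the average of $\alpha_j+\beta_{ji}$ over $z$ is at most $\zeta^3$. We may therefore fix $z$ so that its average over ordered pairs $(j,i)$ is at most $\zeta^3$.

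Call the pair $(j,i)$ *bad* if $\alpha_j+\beta_{ji}>\zeta$. At most a fraction $\zeta^2$ of the pairs are bad. Call arm $j$ *good* if at most $\zeta(K-1)$ pairs $(j,i)$ are bad. All but at most $\zeta K$ arms are good.

A *partner* of a good arm $j$ is a good arm $i\ne j$ such that $(j,i)$ is not bad. Every good arm $j$ has at least $(1-2\zeta)K-1\ge(1-3\zeta)K$ partners. In particular, $\alpha_j\le\zeta$.

**Step 3 (Growth of a lower envelope).** Define
$$
F_j(y)=f(z\mathbf 1+ye_j)-z,\qquad G(y)=\min_{j\text{ good}}F_j(y).
$$
We claim that, for $1\le m\le M$,
$$
G(y_m)-G(y_{m-1})\le h\Big(1-\frac{1-3\zeta}{y_m^2}\Big)_++3\zeta. \tag{7}
$$
This is clear if the left side is at most $2\zeta$. Otherwise, let $j$ be a good arm attaining $G(y_{m-1})$. Let $s$ be the first point of $[y_{m-1},y_m]$ with $F_j(s)=G(y_m)-2\zeta$. It exists because $F_j(y_m)\ge G(y_m)$.

Take $y\in[y_{m-1},s]$ and a partner $i$ of $j$. Start from $z\mathbf 1+y_me_i$ and raise arm $j$ by $y$. The lower bound in (5) gives
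$$
f(z\mathbf 1+ye_j+y_me_i)-z\ \ge\ F_i(y_m)-\beta_{ji}\ \ge\ G(y_m)-\zeta\ \ge\ F_j(y)+\zeta .
$$
By (3), $p_i(z\mathbf 1+ye_j)\ge1/(Ky_m^2)$. Summing over the partners yields
$$
p_j(z\mathbf 1+ye_j)\le1-\frac{1-3\zeta}{y_m^2}.
$$
Integrating the upper bound in (5) over $[y_{m-1},s]$ now gives
$$
G(y_m)-2\zeta-G(y_{m-1})=F_j(s)-F_j(y_{m-1})\le h\Big(1-\frac{1-3\zeta}{y_m^2}\Big)_++\alpha_j .
$$
Since $\alpha_j\le\zeta$, this proves (7).

**Step 4 (Summation).** By (1), $G(0)\le b$ and $G(\Lambda)\ge\Lambda$. Summing (7) gives
$$
b\ge\sum_{m=1}^Mh\min\Big\{1,\frac{1-3\zeta}{y_m^2}\Big\}-3\zeta M .
$$
The right side is at least the left side of (4). This contradicts $b\to\sqrt r$. ∎

## Appendix B: Proofs for Section 4

Throughout, $C$ and $\lambda$ are positive constants that depend only on $x$ and $\varepsilon$ and may change from line to line. We use two standard facts (Boucheron et al., 2013).

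- **Gaussian Poincaré inequality.** If $\xi$ is a standard Gaussian vector and $g$ is Lipschitz, then $\operatorname{Var}[g(\xi)]\le\mathbb E\|\nabla g(\xi)\|_2^2$.
- **Harris's inequality.** Let $\xi$ have independent real coordinates. If the bounded functions $g$ and $h$ are coordinatewise nondecreasing and nonincreasing respectively, then $\mathbb E[g(\xi)h(\xi)]\le\mathbb Eg(\xi)\,\mathbb Eh(\xi)$.

### B.1 Auxiliary facts

**A variational formula.** Fix $J$ with $\sigma_i^2(n_{J+1}-n_0)\ge D$ for all $i$. Only indices with $j\le J$ enter $Y$, and we generate all these $B_{ij}$ in advance. Call $(i,j)$ an *item*, with value $I_{ij}$ and capacity $c_{ij}=\sigma_i^2\ell_{j+1}$.

Each sequence $(I_{ij})_j$ is nonincreasing, so the algorithm fills items in nonincreasing order of value. Therefore
$$
DY=\max\Big\{\sum_{i,j}s_{ij}I_{ij}:\ 0\le s_{ij}\le c_{ij},\ \sum_{i,j}s_{ij}=D\Big\}. \tag{8}
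$$
In particular, $Y$ is a Lipschitz function of the $B_{ij}$. Write $t_i=\sum_jt_{ij}$, so that $\sum_it_i=D$.

**Deviations.** Put
$$
a_j=n_ju_j^2/2=a\rho^{\varepsilon j},\qquad \delta_{ij}=\max\{|A_{ij}-\mu_i|,\,|B_{ij}-\mu_i|\}.
$$
The definition of $U_{ij}$ gives
$$
|U_{ij}-\mu_i-u_j|\le\delta_{ij}. \tag{9}
$$
Since $\varepsilon n_j/2\le\ell_j\le n_j$, the Gaussian tail bound gives
$$
\Pr(\delta_{ij}\ge hu_j)\le4e^{-\varepsilon h^2a_j/2}\qquad(h>0). \tag{10}
$$
Finally, $a_j-a\ge\rho^{\varepsilon j}-1$ because $a\ge1$. Hence, for every $q>0$,
$$
\sum_{j\ge0}(j+1)^2\rho^je^{-qa_j}\le C_{q,\varepsilon}\,e^{-qa}. \tag{11}
$$

### B.2 Proof of Lemma 4.1 (Bias)

Let $g_{ij}=(\delta_{ij}-\varepsilon u_j)_+$. Integrating (10) gives $\mathbb Eg_{ij}\le Cu_0e^{-\lambda a_j}$.

**Lower bound.** In (8), put all the weight on a best arm $i^*$. By (9),
$$
Y\ge\min_{j\le J}U_{i^*j}\ge\mu^*-\sum_jg_{i^*j}.
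$$
By (11), $\mathbb EY\ge\mu^*-Cu_0e^{-\lambda a}$.

**Upper bound.** By (9), $I_{ij}\le\mu^*+\rho u_j+g_{ij}$. Since $Sn_0/D=x/(1-x)$, (11) gives
$$
\frac1D\,\mathbb E\sum_{i,j}t_{ij}g_{ij}\le\frac1D\sum_{i,j}c_{ij}\,\mathbb Eg_{ij}\le Cu_0e^{-\lambda a}.
$$
To bound the bonuses, let $u(n)=u_0(n/n_0)^{-\gamma}$. Then $u_j\le\rho\,u(n)$ for $n\in[n_j,n_{j+1}]$. The integral of $u$ is concave in its upper limit. Jensen's inequality with weights $\sigma_i^2/S$, and the identity $n_0+D/S=n_0/x$, give
$$
\sum_{i,j}t_{ij}u_j\le\rho\sum_i\sigma_i^2\int_{n_0}^{n_0+t_i/\sigma_i^2}u(n)\,dn\le\rho S\int_{n_0}^{n_0/x}u(n)\,dn=\rho Du_0\,\frac{x^\gamma-x}{(1-\gamma)(1-x)} .
$$
Thus $\mathbb EY\le\mu^*+u_0(\sqrt x\,\omega+Ce^{-\lambda a})$. Combine the two bounds and use $u_0\sqrt x=\sqrt{2aS/T'}$. ∎

### B.3 Proof of Lemma 4.2 (Variance)

**Step 1 (Gradient decomposition).** We differentiate with respect to the independent standard Gaussians $\xi_{ij}=\sqrt{\ell_j}\,(B_{ij}-\mu_i)$.

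The quantities $B_{ij}+u_j$ and $A_{ij}+(1-\varepsilon)u_j$ are pairwise distinct affine functions of $\xi$, so their values are almost surely distinct. Near such a point their order is constant, and hence so are the $t_{ij}$. Almost surely, therefore,
$$
D\,\nabla Y=\sum_{i,j}t_{ij}\nabla I_{ij}.
$$
The *source* of item $(i,j)$ is the unique $k\le j$ with $I_{ij}=U_{ik}$. Call the item *regular* if $I_{ij}=B_{ij}+u_j$, and *irregular* otherwise. Split $D\nabla Y=G_{\rm reg}+G_{\rm irr}$ accordingly.

The gradients of regular items are orthogonal, and $t_{ij}\le\sigma_i^2\ell_{j+1}\le\rho\sigma^2\ell_j$. Hence
$$
\|G_{\rm reg}\|_2^2\le\sum_{i,j}t_{ij}^2/\ell_j\le\rho\sigma^2D. \tag{12}
$$

Let $X_{ik}$ be the sum of $t_{ij}$ over the irregular items of arm $i$ with source $k$. Different arms have orthogonal gradients, and $\|\nabla U_{ik}\|_2\le\ell_k^{-1/2}$. Cauchy–Schwarz gives
$$
\|G_{\rm irr}\|_2^2\le\sum_i\Big(\sum_k\frac{X_{ik}}{\sqrt{\ell_k}}\Big)^2\le2\sum_{i,k}(k+1)^2\frac{X_{ik}^2}{\ell_k}. \tag{13}
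$$
We bound $X_{ik}$ separately on and off the event
$$
L_{ik}=\{A_{ik}\le\mu_i-(1-2\varepsilon)u_k\},\qquad \Pr(L_{ik})\le e^{-(1-2\varepsilon)^2a_k}.
$$

**Step 2 (Large underestimates).** Let $R_i(y)$ be the total capacity of the items of other arms whose value exceeds $y$. Almost surely,
$$
t_{ij}=\min\Big\{c_{ij},\ \Big(D-\sum_{k<j}c_{ik}-R_i(I_{ij})\Big)_+\Big\}.
$$
The function $R_i$ is nonincreasing, and $I_{ij}$ is nondecreasing in each block mean of arm $i$. With the other arms fixed, $t_i$ is therefore nondecreasing in these block means. The indicator of $L_{ik}$ is nonincreasing in them.

Harris's inequality, applied conditionally on the other arms, gives $\mathbb E[t_i;L_{ik}]\le\Pr(L_{ik})\,\mathbb Et_i$. Since $X_{ik}^2\le Dt_i$ and $\sum_it_i=D$,
$$
\sum_i\mathbb E[X_{ik}^2;L_{ik}]\le D^2e^{-(1-2\varepsilon)^2a_k}. \tag{14}
$$

**Step 3 (Other irregular items).** If $X_{ik}>0$, at least one of the following holds.

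- Item $(i,k)$ is irregular with source $k$. Then $A_{ik}-B_{ik}>\varepsilon u_k$, so $\delta_{ik}\ge\varepsilon u_k/2$.
- A later item has source $k$. Then $U_{ik}\le U_{i,k+1}$, and (9) gives $\delta_{ik}+\delta_{i,k+1}\ge(1-\rho^{-\gamma})u_k$.

By (10), $\Pr(X_{ik}>0)\le Ce^{-\lambda a_k}$.

When $X_{ik}>0$, let $(i,k+m)$ be the last item with source $k$. Then $X_{ik}\le\sigma_i^2n_k\rho^{m+1}$. Off $L_{ik}$, we also have
$$
U_{i,k+m}\ge U_{ik}\ge A_{ik}+(1-\varepsilon)u_k>\mu_i+\varepsilon u_k .
$$
Fix $m_0$ with $\rho^{-\gamma m_0}\le\varepsilon/2$. If $m\ge m_0$, the last display and (9) force
$$
\delta_{i,k+m}\ge\tfrac\varepsilon2u_k=\tfrac\varepsilon2\rho^{\gamma m}u_{k+m}.
$$
For each fixed $m$, (10) bounds the probability of this event by $4\exp(-\varepsilon^3\rho^ma_k/8)$, because $2\gamma+\varepsilon=1$. Consequently,
$$
\mathbb E[X_{ik}^2;L_{ik}^c]\le\sigma_i^4n_k^2\Big(C\rho^{2m_0}e^{-\lambda a_k}+4\sum_{m\ge m_0}\rho^{2m+2}e^{-\varepsilon^3\rho^ma_k/8}\Big)\le C\sigma_i^4n_k^2e^{-\lambda a_k}. \tag{15}
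$$

**Step 4 (Conclusion).** Insert (14) and (15) into (13). Using $\ell_k\ge\varepsilon n_k/2$, $\sum_i\sigma_i^4\le\sigma^2S$ and (11), we obtain
$$
\mathbb E\|G_{\rm irr}\|_2^2\le C\,\frac{D^2}{n_0}\,e^{-(1-2\varepsilon)^2a}+C\sigma^2Sn_0\,e^{-\lambda a}.
$$
The Poincaré inequality gives
$$
D^2\operatorname{Var}[Y]\le(1+\varepsilon)\,\mathbb E\|G_{\rm reg}\|_2^2+(1+1/\varepsilon)\,\mathbb E\|G_{\rm irr}\|_2^2 .
$$
Now use (12), $n_0=xT'/S$ and $Sn_0=xD/(1-x)$. ∎

### B.4 Proof of Theorem 4.3 (Finite-budget upper bound)

Choose $\varepsilon$, depending only on $x$ and $\theta$, so that
$$
\rho^2<1+\theta,\qquad\frac{(1-2\varepsilon)^2}{(\omega+\varepsilon)^2}\ge(1-\theta)\frac{(1+\sqrt x)^2}{4}.
$$
Set $a=\kappa'/(\omega+\varepsilon)^2$. Then $\sqrt{2aS/T'}=b/(\omega+\varepsilon)$ and $S/T'=b^2/(2\kappa')$. Take $\kappa_0$ so large that $\kappa'\ge\kappa_0$ implies
$$
a\ge1,\qquad Ce^{-\lambda a}\le\min\{\varepsilon,\,1+\theta-\rho^2\},\qquad C\le2\kappa' .
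$$
Lemma 4.1 gives $b$-faithfulness, and Lemma 4.2 gives the variance bound. ∎

### B.5 Proof of Theorem 4.4 (Two thresholds)

We have $Tb^2/\sigma^2=2\kappa d$ and $\kappa=(r+o(1))\log d$. Since $T/K\to\infty$, also $\kappa'/\kappa=T'/T\to1$. Theorem 3.4 gives
$$
c^\star\ge\max\{1,\ d^{\,1-r+o(1)}\}.
$$
For any fixed $x,\theta\in(0,1)$, Theorem 4.3 gives
$$
c^\star\le\frac{1+\theta+o(1)}{1-x}+d^{\,1-(1-\theta)(1+\sqrt x)^2r/4+o(1)}. \tag{16}
$$

If $r\le1$, take $x$ arbitrarily close to $1$ and $\theta$ arbitrarily close to $0$. This proves part 1.

If $r>1$, take any $x\in(0,1)$ with $(1+\sqrt x)^2r>4$. For all small $\theta$, the second term of (16) tends to zero. Hence $\limsup c^\star\le1/(1-x)$.

For $r\ge4$, let $x\downarrow0$. This proves part 3.

For $1<r<4$, let $\sqrt x\downarrow2/\sqrt r-1$. Then $1/(1-x)\to r/(4(\sqrt r-1))$, which is the upper bound in part 2. For equal variances, Theorem 3.5(b) gives $\liminf c^\star>1$.

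It remains to check the factor of two. For $1<r<2$, the ratio of the upper bound to the lower bound of Theorem 3.5(a) is $(1+\sqrt r)/r<2$. For $2\le r<4$, the upper bound is at most $(1+\sqrt2)/2<2$, while $c^\star\ge1$. ∎
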